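# Weighted Alternating-Direction and Coarse-Mesh Methods for the Discrete Dirichlet Problem on Arbitrary Regions

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $R$ be any set of $N$ points of the lattice $\mathbb Z^d$, $d\geqslant2$. We are concerned with the linear system

$$Au=b, \tag{1.1}$$

where

$$(Au)(x)=\sum_{y\sim x}p_{xy}\,(u(x)-u(y))+q(x)u(x),\qquad x\in R. \tag{1.2}$$

The sum is over the $2d$ lattice points adjacent to $x$, and $u=0$ outside $R$, the boundary values having been absorbed into $b$. We assume only that

$$1\leqslant p_{xy}=p_{yx}\leqslant\Lambda,\qquad q(x)\geqslant0. \tag{1.3}$$

Lengths are measured in mesh units. Thus a problem with mesh size $h\leqslant\frac12$ is one for which $R$ lies in a cube of side $h^{-1}$.

Suppose that $B$ is symmetric and positive definite, and that the eigenvalues of $BA$ lie in $[\alpha,\beta]$, where $\alpha>0$. Let $r^{1/2}=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. The stationary second-degree method based on $I-BA$ is

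$$\begin{aligned}u^{(1)}&=u^{(0)}+\frac{2}{\alpha+\beta}B(b-Au^{(0)}),\\ u^{(n+1)}&=u^{(n)}+r(u^{(n)}-u^{(n-1)})+\frac{2(1+r)}{\alpha+\beta}B(b-Au^{(n)}).\end{aligned} \tag{1.4}$$

By Young [1, (2.18)], $n$ steps multiply the error, in the norm $(u,Au)^{1/2}$, by at most

$$r^{n/2}\Big[1+n\,\frac{1-r}{1+r}\Big]\leqslant2\exp\big(-n\sqrt{\alpha/\beta}\,\big). \tag{1.5}$$

For the five-point Laplacian, Young took $B$ from the symmetric successive overrelaxation method and obtained a reciprocal rate of convergence $O(h^{-1/2})$. His result holds for every $R$, and its parameters are given by formulas. The alternating-direction methods [2, 3] attain the far better order $\log h^{-1}$ on a rectangle, but he pointed out that no proof was available for other regions. This raises the question whether the speed attainable on a rectangle can be had on every region, by an explicit procedure.

Our first object is to show that it can, in every dimension. We solve the tridiagonal systems on the lines of a periodic cube containing $R$, and we multiply by a weight before and after. Let $H_i$ be the negative second difference in the $i$th direction, and let $S_j=\prod_i(I+16^jH_i)^{-1}$. Let $\mu=1$ outside $R$ and $\mu=q/(1+q)$ on $R$. The weights are

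$$\phi_0=1,\qquad \phi_{j+1}=\frac{\phi_j}{1+16^jS_j^2(\mu\phi_j)}. \tag{1.6}$$

We construct $B$ from the sum $\sum_j16^j\phi_{j+1}S_j^2\phi_{j+1}$ and prove that $\beta/\alpha\leqslant C\Lambda$, where $C$ depends only on $d$. For fixed $\Lambda$, therefore, $O(\log h^{-1})$ sweeps of the cube gain a decimal digit, uniformly in $R$ and $q$. The region may have slits, narrow channels, and any number of holes of any size.

Our second object is to remove the logarithm. The $j$th factor in (1.6) varies slowly over distances less than $4^j$, which suggests computing it on a coarse mesh. We prove the same bound on $\beta/\alpha$ for the resulting method. It follows that the error in (1.1) can be reduced by a factor $\varepsilon$ in

$$O\big(\Lambda^{1/2}N\log\varepsilon^{-1}\big) \tag{1.7}$$

arithmetic operations, including the computation of the weights. The procedure is deterministic, and the implied constant depends only on $d$. Both results are stated in Theorem 6.1.

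The classical theory of alternating-direction methods requires commuting matrices, and Birkhoff and Varga [4] showed that this essentially confines it to rectangles. Widlund [5] treated certain noncommuting problems on rectangles, and Guilinger [6] treated convex regions with special starting vectors. An additive form of the method for the commuting case is given in [7]. Our method uses the commuting matrices of the enclosing cube. We make no claim about the unweighted Peaceman–Rachford iteration formed with the matrices of $R$ itself.

The second method is a weighted form of the preconditioner of Bramble, Pasciak, and Xu [8], whose theory is presented in [9, 10]. The closest earlier work that we know is that of Kornhuber and Yserentant [11]. They imbed the region in a cube and retain the coarse basis functions that fit inside it. In the plane this loses powers of $\log h^{-1}$ for general regions, and their uniform bounds require the complement to be sufficiently thick. Interpolation that depends on the operator is a familiar device [12], but we know of no earlier choice proved to give a uniform bound for all $R$.

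Methods from graph theory apply to much wider classes of matrices. They give linear work for planar graphs [13], and expected work $N(\log\log N)^{O(1)}\log\varepsilon^{-1}$ for general sparse symmetric diagonally dominant systems [14]. Approximate factorizations of linear size also exist [15], but the construction given there takes more than linear work. To our knowledge the bound (1.7) is new for $d\geqslant3$.

The weights are modeled on the series and parallel rules for the conductance of a tree. The relation of these rules to capacity was developed by Lyons [16] and by Pemantle and Peres [17]. Our main tool, proved in Section 3, is an inequality of Hardy type in the spirit of the capacitary inequalities of Maz'ya [18]. No capacities need to be computed.

## 2. IMBEDDING IN A PERIODIC MESH

The letters $C$ and $c$ denote positive constants depending only on $d$. We translate $R$ into $\{1,\dots,M-1\}^d$, where $M=4^J$ and $J\geqslant1$ is as small as possible, and we let $\Omega=(\mathbb Z/M\mathbb Z)^d$. A function on $\Omega$ is also regarded as a periodic function on $\mathbb Z^d$, or as a diagonal matrix. Inner products and norms are Euclidean. These and all unmarked sums extend over one period.

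Let $\delta_iu(x)=u(x+e_i)-u(x)$, $H_i=\delta_i^T\delta_i$, and $L=\sum_iH_i$. Let $E$ denote extension by zero from $R$ to $\Omega$, and put

$$\chi=1/(1+q),\qquad \mu=1-E\chi,\qquad a(u)=(u,Lu)+\sum\mu u^2. \tag{2.1}$$

Then $0\leqslant\mu\leqslant1$, and $\mu=1$ on the hyperplane $x_1=0$. Summing differences along lines perpendicular to this hyperplane, we obtain

$$\|u\|^2\leqslant2M^2a(u). \tag{2.2}$$

The following lemma combines an elimination with a standard argument [9, 10].

LEMMA 2.1. *Let $\Psi$ be a linear map from a Euclidean space to the functions on $\Omega$, and let $0<\alpha\leqslant1\leqslant\beta_0$. Suppose that*

(i) *$a(\Psi g)\leqslant\beta_0\|g\|^2$ for every $g$;*

(ii) *every $u$ can be written as $\Psi g$ with $\alpha\|g\|^2\leqslant a(u)$.*

*If*

$$B=\chi+\chi E^T\Psi\Psi^TE\chi, \tag{2.3}$$

*then the eigenvalues of $BA$ lie in $[\alpha,(4d+1)\Lambda\beta_0]$.*

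*Proof.* By (i) we have $\Psi\Psi^T\leqslant\beta_0(L+\mu)^{-1}$. Applying (ii) to $u=(L+\mu)^{-1}f$ gives

$$a(u)=(\Psi^Tf,g)\leqslant\|\Psi^Tf\|\,(a(u)/\alpha)^{1/2}.$$

Hence $\Psi\Psi^T\geqslant\alpha(L+\mu)^{-1}$.

Let $A'=q+E^TL(I+L)^{-1}E$. Since $0\leqslant L\leqslant4dI$, we have $A'\leqslant A\leqslant(4d+1)\Lambda A'$. The upper left block of the inverse of

$$\begin{pmatrix}I+q&-E^T\\-E&I+L\end{pmatrix}$$

can be computed by eliminating either group of unknowns first. Comparing the results, we find

$$(A')^{-1}=\chi+\chi E^T(L+\mu)^{-1}E\chi.$$

Thus $\alpha(A')^{-1}\leqslant B\leqslant\beta_0(A')^{-1}$, and the lemma follows. ∎

We next collect some properties of the matrices

$$S_j=\prod_{i=1}^d(I+\tau_jH_i)^{-1},\qquad \ell_j=4^j,\quad\tau_j=\ell_j^2. \tag{2.4}$$

Define $s$ by $2\sinh(s/2)=1/\ell_j$, so that $0.96\leqslant s\ell_j\leqslant1$. On $\mathbb Z$, the convolution kernels of $(I+\tau_jH)^{-1}$ and of its square are

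$$k_1(t)=\tanh(s/2)\,e^{-s|t|},\qquad k_2(t)=\tanh^2(s/2)\,(|t|+\coth s)\,e^{-s|t|}.$$

Consequently the kernel $K_j(x)=\prod_ik_2(x_i)$ of $S_j^2$ satisfies

$$K_j(x)\leqslant C\ell_j^{-d}e^{-0.9|x|_1/\ell_j},\qquad K_j(x)\geqslant c\,\ell_j^{-d}\ \text{ if }|x|_\infty\leqslant\ell_j. \tag{2.5}$$

We say that $F\geqslant0$ *varies at rate* $t$ if $F(x)\leqslant e^tF(y)$ whenever $x\sim y$. This property is preserved by sums and by the passage from $F$ to $1/(1+F)$. The rates add under multiplication. From the form of $k_1$, the function $S_jf$ varies at rate $1/\ell_j$ if $f\geqslant0$, and for arbitrary $f$

$$|(S_jf)(y)-(S_jf)(x)|\leqslant2\ell_j^{-1}(S_j|f|)(x),\qquad y\sim x. \tag{2.6}$$

We also have $0\leqslant k_1\leqslant2k_2$ and $\tau_jHk_2=k_1-k_2$, so that $|\tau_jHk_2|\leqslant k_2$. Since $k_2$ varies at rate $1/\ell_j$, it follows that

$$|H_iS_j^2f|\leqslant\tau_j^{-1}S_j^2|f|,\qquad |\delta^\kappa S_j^2f|\leqslant C\ell_j^{-|\kappa|}S_j^2|f|, \tag{2.7}$$

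where $\delta^\kappa=\prod_i\delta_i^{\kappa_i}$ and $\kappa\in\{0,1,2\}^d$.

For $0\leqslant j\leqslant J$, let $\mathcal Q_j$ be the partition of $\Omega$ into the cubes $y+\{0,\dots,\ell_j-1\}^d$ with $y\in\ell_j\mathbb Z^d$. Any $f$ is majorized by $S_j|S_j^{-1}f|$, which varies at rate $1/\ell_j$. Therefore

$$\sum_{Q\in\mathcal Q_j}\ell_j^d\max_Qf^2\leqslant C\|S_j^{-1}f\|^2. \tag{2.8}$$

Finally, given $u$, we put

$$U_0=u,\quad U_j=S_j^2u,\qquad F_0=|u|,\quad F_j=S_j^2|u|\qquad(1\leqslant j\leqslant J+1). \tag{2.9}$$

Then $|U_j|\leqslant F_j$, and

$$\sum_{j=0}^J\Big\{\tau_j^{-1}\|S_j^{-1}(U_j-U_{j+1})\|^2+\tau_j\|LS_{j+1}u\|^2\Big\}\leqslant C(u,Lu), \tag{2.10}$$

$$\tau_J^{-1}\|S_J^{-1}U_{J+1}\|^2\leqslant2a(u). \tag{2.11}$$

To verify these, take a common eigenvector of the $H_i$, and let $\lambda$ and $\sigma_j$ be the corresponding eigenvalues of $L$ and $S_j$. The $\sigma_j$ are nonincreasing, $\sigma_0\geqslant5^{-d}$, and $1-\tau_j\lambda\leqslant\sigma_j\leqslant1/(1+\tau_j\lambda)$. Hence the quantities $(\sigma_j^2-\sigma_{j+1}^2)/\sigma_j$ and $\tau_j\lambda\sigma_{j+1}$ are at most $C\min(1,\tau_j\lambda)$, and $(1-\sigma_1^2)/\sigma_0\leqslant C\min(1,\lambda)$. Since $\sum_j\tau_j^{-1}\min(1,\tau_j\lambda)^2\leqslant C\lambda$, we obtain (2.10). Inequality (2.11) follows from $\sigma_{J+1}^2\leqslant\sigma_J$ and (2.2).

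## 3. AN INEQUALITY OF HARDY TYPE

We may think of $\mu$ as a charge. In both methods, part of this charge is removed at each stage. The amount removed from a cube is at least a fixed multiple of the square of the amount present, suitably scaled. We now show that this property alone controls the averages of $u$ near the remaining charge, at all scales simultaneously. We write $\nu(Q)=\sum_{x\in Q}\nu(x)$.

THEOREM 3.1. *Let $\mu=\nu_0\geqslant\nu_1\geqslant\dots\geqslant\nu_{J+1}\geqslant0$ be functions on $\Omega$ such that, for some $c_0>0$,*

$$(\nu_j-\nu_{j+1})(Q)\geqslant c_0\,\ell_j^{2-d}\nu_j(Q)^2,\qquad Q\in\mathcal Q_j,\quad0\leqslant j\leqslant J. \tag{3.1}$$

*Given $u$, define $F_j$ by (2.9), and let*

$$X_j^2=\sum_{Q\in\mathcal Q_j}\ell_j^{2-d}\nu_j(Q)^2\max_QF_{j+1}^2. \tag{3.2}$$

*Then $\sum_{j=0}^JX_j^2\leqslant C_0\,a(u)$, where $C_0$ depends only on $d$ and $c_0$.*

*Proof.* Let $\Delta_j=F_{j+1}-F_j$ and

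$$Y_j^2=\sum_{Q\in\mathcal Q_j}\ell_j^{d-2}\max_Q\Delta_j^2.$$

By (2.8), and by (2.10) applied to $|u|$,

$$\sum_jY_j^2\leqslant C(|u|,L|u|)\leqslant C(u,Lu). \tag{3.3}$$

Put $\eta_j=\sum\nu_jF_j^2$. We multiply the inequality $F_{j+1}^2\leqslant F_j^2+2|\Delta_j|F_{j+1}$ by $\nu_j$ and sum over $\Omega$. Cauchy's inequality over the cubes then gives

$$\eta_{j+1}+\sum(\nu_j-\nu_{j+1})F_{j+1}^2\leqslant\eta_j+2X_jY_j.$$

Since $F_{j+1}$ varies at rate $1/(4\ell_j)$, we have $\min_QF_{j+1}^2\geqslant e^{-d/2}\max_QF_{j+1}^2$ for $Q\in\mathcal Q_j$. By (3.1), the sum on the left is therefore at least $c_1X_j^2$, where $c_1=c_0e^{-d/2}$. Thus

$$\eta_{j+1}+\tfrac12c_1X_j^2\leqslant\eta_j+2c_1^{-1}Y_j^2.$$

We sum over $j$ and use (3.3) and $\eta_0=\sum\mu u^2$. ∎

## 4. THE WEIGHTED ALTERNATING-DIRECTION METHOD

We write (1.6) in the form $\phi_0=1$ and

$$\nu_j=\mu\phi_j,\qquad\theta_j=\tau_jS_j^2\nu_j,\qquad m_j=\frac1{1+\theta_j},\qquad\phi_{j+1}=m_j\phi_j. \tag{4.1}$$

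For $g=(g_0,\dots,g_J)$, where each $g_j$ is a function on $\Omega$, we define

$$\Psi g=\sum_{j=0}^J\ell_j\phi_{j+1}S_jg_j,\qquad\text{so that}\qquad\Psi\Psi^T=\sum_{j=0}^J\tau_j\phi_{j+1}S_j^2\phi_{j+1}. \tag{4.2}$$

LEMMA 4.1. *For $0\leqslant j\leqslant J$ we have $0<\theta_j\leqslant C$, and (3.1) holds with $c_0$ depending only on $d$. If $F$ varies at rate $1/(2\ell_j)$, then*

$$\tau_j^{-1}\|\theta_jF\|^2\leqslant C\sum_{Q\in\mathcal Q_j}\ell_j^{2-d}\nu_j(Q)^2\max_QF^2\leqslant C\sum\nu_j\theta_jF^2. \tag{4.3}$$

*Proof.* Evidently $\theta_j>0$ and $\theta_0\leqslant1$. By (2.5),

$$\theta_j\geqslant c\,\ell_j^{2-d}\nu_j(Q)\quad\text{on }Q\in\mathcal Q_j. \tag{4.4}$$

Hence $\nu_{j+1}(Q)\leqslant\ell_j^{d-2}/c$ for every such $Q$. The upper bound in (2.5) now gives $\theta_{j+1}\leqslant C$, with no dependence on a bound for $\theta_j$. Since $\nu_j-\nu_{j+1}=m_j\theta_j\nu_j$, (3.1) follows from (4.4).

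Next, (2.5) and the hypothesis on $F$ give

$$\theta_j(x)F(x)\leqslant C\ell_j^{2-d}\sum_{y\in\mathbb Z^d}e^{-0.4|x-y|_1/\ell_j}\,\nu_j(y)F(y).$$

When the points are grouped in cubes, the sum is bounded by the convolution of the numbers $\nu_j(Q)\max_QF$ with a fixed summable kernel. This convolution is bounded in the Euclidean norm, and each cube contains $\ell_j^d$ points. The first inequality in (4.3) follows. The second follows from (4.4) and $\max_QF\leqslant C\min_QF$. ∎

THEOREM 4.2. *The map (4.2) satisfies* (i) *and* (ii) *of Lemma 2.1, with $\alpha$ and $\beta_0$ depending only on $d$.*

*Proof of* (i). Let $\gamma_j=\|g_j\|$ and $v_j=\ell_jS_jg_j$. Then

$$\|v_j\|\leqslant\ell_j\gamma_j,\qquad\|Lv_j\|\leqslant\gamma_j/\ell_j. \tag{4.5}$$

Define $W_{J+1}=0$ and

$$W_j=m_j(v_j+W_{j+1})=\sum_{k=j}^Jm_j\cdots m_kv_k. \tag{4.6}$$

Thus $W_0=\Psi g$. Let $\bar v_j$ and $\bar W_j$ be formed in the same way from $|g_0|,\dots,|g_J|$, and put $D_j=\sum\nu_j\theta_j\bar W_j^2$.

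Since $(v+w)^2\leqslant w^2+2v(v+w)$, we have

$$\sum\nu_j\bar W_j^2+D_j=\sum\nu_jm_j(\bar v_j+\bar W_{j+1})^2\leqslant\sum\nu_{j+1}\bar W_{j+1}^2+2\sum\nu_j\bar v_j\bar W_j. \tag{4.7}$$

The matrix $S_j^2$ is symmetric and has nonnegative elements. The inequality $2\bar W_j(x)\bar W_j(y)\leqslant\bar W_j(x)^2+\bar W_j(y)^2$ therefore yields

$$\tau_j\|S_j(\nu_j\bar W_j)\|^2\leqslant\tau_j(\nu_j\bar W_j^2,\,S_j^2\nu_j)=D_j.$$

Hence the last term of (4.7) is at most $2\gamma_jD_j^{1/2}\leqslant\frac12D_j+2\gamma_j^2$. Summing over $j$, we get

$$\sum\mu W_0^2+\tfrac12\sum_jD_j\leqslant2\|g\|^2. \tag{4.8}$$

It remains to estimate $(W_0,LW_0)$. For $k>j$, the function $m_{j+1}\cdots m_k\bar v_k$ varies at rate

$$\ell_{j+1}^{-1}+\dots+\ell_k^{-1}+\ell_k^{-1}\leqslant1/(2\ell_j).$$

So (4.3) applies to $\bar W_{j+1}$. Moreover, $\bar W_{j+1}\leqslant C\bar W_j$ and $\theta_j\bar W_j\leqslant\bar v_j+\theta_j\bar W_{j+1}$. It follows that

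$$\ell_j^{-1}\|\theta_j\bar W_j\|\leqslant\gamma_j+CD_j^{1/2}. \tag{4.9}$$

We write $W_0=\sum_jz_j$, where

$$z_j=W_j-W_{j+1}=v_j-\sum_{k\geqslant j}b_{jk}v_k,\qquad b_{jk}=\theta_jm_j\cdots m_k.$$

Here $0<b_{jk}\leqslant1$ and $\sum_kb_{jk}\bar v_k=\theta_j\bar W_j$. We claim that

$$|b_{jk}(x\pm e_i)-b_{jk}(x)|\leqslant C\ell_j^{-1}b_{jk}(x),\qquad|H_ib_{jk}|\leqslant C\tau_j^{-1}b_{jk}. \tag{4.10}$$

For a positive function $F$, let $t_\pm=\log\,[F(x\pm e_i)/F(x)]$. If $|t_\pm|\leqslant3$, then

$$-H_iF(x)/F(x)=t_++t_-+O(t_+^2+t_-^2). \tag{4.11}$$

For $F=\theta_l$ or $F=1+\theta_l$ we have $|t_\pm|\leqslant1/\ell_l$. By (2.7) and (4.11), we then have $|t_++t_-|\leqslant C/\tau_l$. Adding logarithms and summing geometric series, we find that $F=b_{jk}$ has $|t_\pm|\leqslant3/\ell_j$ and $|t_++t_-|\leqslant C/\tau_j$. A second use of (4.11) proves (4.10).

We now insert (2.6) and (4.10) in the product rule

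$$L(fv)(x)=f(x)Lv(x)+v(x)Lf(x)-\sum_{y\sim x}(f(y)-f(x))(v(y)-v(x)).$$

This gives

$$|L(b_{jk}v_k)|\leqslant|Lv_k|+C\tau_j^{-1}b_{jk}\bar v_k.$$

By (4.5) and (4.9), therefore,

$$\ell_j^{-1}\|z_j\|+\ell_j\|Lz_j\|\leqslant CZ_j,\qquad Z_j=D_j^{1/2}+\sum_{k\geqslant j}4^{j-k}\gamma_k.$$

From (4.8) we have $\sum_jZ_j^2\leqslant C\|g\|^2$. For $j\leqslant k$,

$$|(z_j,Lz_k)|\leqslant\|z_j\|\,\|Lz_k\|\leqslant C4^{j-k}Z_jZ_k.$$

Hence $(W_0,LW_0)\leqslant C\|g\|^2$, which together with (4.8) proves (i).

*Proof of* (ii). Given $u$, and with the notation (2.9), we put

$$v_j=(1+\theta_j)(U_j-U_{j+1})+\theta_jU_{j+1},\qquad0\leqslant j\leqslant J, \tag{4.12}$$

except that we add $U_{J+1}$ to $v_J$. Then $\phi_{j+1}v_j=\phi_jU_j-\phi_{j+1}U_{j+1}$ for $j<J$, and $\phi_{J+1}v_J=\phi_JU_J$. Thus $u=\Psi g$ with $g_j=\ell_j^{-1}S_j^{-1}v_j$.

By Fourier transformation, the norm $\|S_j^{-1}f\|$ is equivalent to

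$$\sum_{\kappa\in\{0,1,2\}^d}\ell_j^{|\kappa|}\|\delta^\kappa f\|,$$

with constants depending only on $d$. By (2.7),

$$|\delta^\kappa\theta_j|\leqslant C\ell_j^{-|\kappa|}\theta_j,\qquad|\delta^\kappa U_{j+1}|\leqslant C\ell_j^{-|\kappa|}F_{j+1}.$$

We apply Leibniz's rule for differences. The shifts occurring in that rule change $F_{j+1}$ by bounded factors, and $\theta_j\leqslant C$. Consequently

$$\|S_j^{-1}(\theta_jf)\|\leqslant C\|S_j^{-1}f\|,\qquad\|S_j^{-1}(\theta_jU_{j+1})\|\leqslant C\|\theta_jF_{j+1}\|\leqslant C\ell_jX_j,$$

where the last step is (4.3). It follows that

$$\|g\|^2\leqslant C\sum_j\Big\{\tau_j^{-1}\|S_j^{-1}(U_j-U_{j+1})\|^2+X_j^2\Big\}+C\tau_J^{-1}\|S_J^{-1}U_{J+1}\|^2.$$

By (2.10), Theorem 3.1, and (2.11), this is at most $Ca(u)$. ∎

## 5. THE WEIGHTED COARSE-MESH METHOD

For $0\leqslant j\leqslant J$, let $\Omega_j$ be the set of points of $\Omega$ whose coordinates are multiples of $\ell_j$. For $j<J$, let $P_j$ be the matrix of multilinear interpolation from $\Omega_{j+1}$ to $\Omega_j$. Its elements are nonnegative, its row sums are $1$, and its column sums are $4^d$. The product $P_0\cdots P_{j-1}$ is multilinear interpolation from $\Omega_j$ to $\Omega$, which we denote by a tilde.

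In this section $\theta_j$ and $m_j$ are functions on $\Omega_j$. They are defined by

$$\rho_0=\mu,\qquad\theta_j=\ell_j^{2-d}\rho_j,\qquad m_j=\frac1{1+\theta_j},\qquad\rho_{j+1}=P_j^T(m_j\rho_j). \tag{5.1}$$

Since $m_j\rho_j\leqslant\ell_j^{d-2}$, we have $0\leqslant\theta_j\leqslant16$ for all $j$.

Given functions $g_j$ on $\Omega_j$, we put $v_j=\ell_j^{1-d/2}g_j$ and

$$W_j=m_j(v_j+P_jW_{j+1}),\qquad\Psi g=W_0. \tag{5.2}$$

Here and below, terms containing $P_J$ or $W_{J+1}$ are taken to be zero. Evidently $\Psi\Psi^T=B_0$, where

$$B_j=m_j\big(\ell_j^{2-d}I+P_jB_{j+1}P_j^T\big)m_j. \tag{5.3}$$

THEOREM 5.1. *The map (5.2) satisfies* (i) *of Lemma 2.1 with $\beta_0=12d$, and it satisfies* (ii) *with $\alpha$ depending only on $d$.*

*Proof of* (i). By convexity, $(P_jW)^2\leqslant P_j(W^2)$. As in (4.7), we therefore have

$$\sum\rho_j(1+\theta_j)W_j^2\leqslant\sum\rho_{j+1}W_{j+1}^2+2\sum\rho_jv_jW_j. \tag{5.4}$$

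Let $z_j=W_j-P_jW_{j+1}=v_j-\theta_jW_j$, and let $\zeta_j=\ell_j^{d/2-1}\|z_j\|$. Then

$$\zeta_j^2=\|g_j\|^2-2\sum\rho_jv_jW_j+\sum\rho_j\theta_jW_j^2.$$

Substituting this in (5.4) and summing over $j$, we obtain

$$\sum\mu W_0^2+\sum_j\zeta_j^2\leqslant\|g\|^2. \tag{5.5}$$

We have $W_0=\sum_j\tilde z_j$, and we estimate this sum by the usual strengthened Cauchy inequality [9], as follows. Let $j\leqslant k$. The function $H_i\tilde z_k$ vanishes off the hyperplanes $x_i\in\ell_k\mathbb Z$. On these hyperplanes it equals $\ell_k^{-1}$ times the interpolant of a second difference of $z_k$. Its squared norm is thus at most $16\ell_k^{d-3}\|z_k\|^2$. The sum of $\tilde z_j^2$ over the same hyperplanes is at most $\ell_j^{d-1}\|z_j\|^2$. Hence

$$|(\tilde z_j,L\tilde z_k)|\leqslant4d\,2^{j-k}\zeta_j\zeta_k.$$

It follows that $(W_0,LW_0)\leqslant12d\sum_j\zeta_j^2$, and (5.5) gives (i).

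*Proof of* (ii). In order to use Theorem 3.1, we trace the charges $\rho_j$ back to $\Omega$. Let

$$\Gamma_j=\mu\,m_0P_0m_1P_1\cdots m_{j-1}P_{j-1},$$

where $\Gamma_0$ is the diagonal matrix $\mu$. The column sums of $\Gamma_j$ are the values of $\rho_j$. Let $\nu_j$ be the function on $\Omega$ formed by its row sums. Then

$$\nu_{j+1}(x)=\sum_{y\in\Omega_j}\Gamma_j(x,y)m_j(y)\leqslant\nu_j(x),$$

and we use this formula to define $\nu_{J+1}$ as well.

Let $Q\in\mathcal Q_j$. By the *corners* of $Q$ we mean the points of $\Omega_j$, at most $2^d$ in number, from which interpolation to $Q$ is performed. The elements of $\Gamma_j$ are nonnegative and do not exceed those of $P_0\cdots P_{j-1}$. Hence $\Gamma_j(Q,y)=\sum_{x\in Q}\Gamma_j(x,y)$ vanishes unless $y$ is a corner of $Q$. Since $\rho_j(y)\geqslant\Gamma_j(Q,y)$ and $m_j\geqslant1/17$, we have

$$\begin{aligned}(\nu_j-\nu_{j+1})(Q)&=\sum_y\Gamma_j(Q,y)\,\theta_j(y)m_j(y)\\&\geqslant\frac{\ell_j^{2-d}}{17}\sum_y\Gamma_j(Q,y)^2\geqslant\frac{\ell_j^{2-d}}{17\cdot2^d}\,\nu_j(Q)^2.\end{aligned}$$

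Thus Theorem 3.1 applies.

Now let $u$ be given. The value $\rho_j(y)$ is at most the sum of $\nu_j(Q)$ over the cubes having $y$ as a corner. For each of these cubes, $|U_{j+1}(y)|\leqslant C\max_QF_{j+1}$. Therefore

$$\sum_j\ell_j^{d-2}\sum_{y\in\Omega_j}\theta_j(y)^2U_{j+1}(y)^2\leqslant C\sum_jX_j^2\leqslant Ca(u). \tag{5.6}$$

Restricting each function to the appropriate mesh, we define on $\Omega_j$

$$v_j=(1+\theta_j)(U_j-U_{j+1})+\theta_jU_{j+1}+(U_{j+1}-P_jU_{j+1}). \tag{5.7}$$

By descending induction in (5.2), $W_j=U_j$ on $\Omega_j$. In particular $W_0=u$. We must estimate $\|g\|^2=\sum_j\ell_j^{d-2}\|v_j\|^2$.

The first term of (5.7) contributes at most $Ca(u)$, by (2.8) and (2.10). So does the second, by (5.6). For $j=J$, the third term is $U_{J+1}$, which is covered by (2.8) and (2.11).

For $j<J$, the third term is an error of interpolation. Interpolating in one variable at a time, we see that on a cube of $\mathcal Q_{j+1}$ it is bounded by $C\tau_j\sum_i\max|H_iU_{j+1}|$. The maximum is taken over that cube and its neighbors. Each such cube contains $4^d$ points of $\Omega_j$. By (2.8), the contribution of this term is at most

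$$C\tau_j\sum_i\|S_{j+1}^{-1}H_iU_{j+1}\|^2\leqslant C\tau_j\|LS_{j+1}u\|^2.$$

By (2.10), the sum of these bounds is at most $Ca(u)$. ∎

To illustrate the weights, take $q=0$, and suppose that $y\in\Omega_k$ is the only point missing from $R$ in the cube $|x-y|_\infty<\ell_k$. Then (5.1) gives

$$1/\rho_j(y)=1+\sum_{l<j}\ell_l^{2-d},\qquad j\leqslant k.$$

In the plane, $m_j(y)=(j+1)/(j+2)$, so the missing point loses its influence very slowly. In three dimensions, $\rho_j(y)$ decreases toward $3/7$, and $1-m_j(y)$ is of order $4^{-j}$. In each case $\rho_j(y)$ is comparable to the capacity of a lattice point relative to a surrounding cube of side $2\ell_j$.

## 6. RATES OF CONVERGENCE

By a *sweep* we mean the solution of a system with matrix $I+\tau_jH_i$. It consists of one cyclic tridiagonal system for each line of $\Omega$ in the $i$th direction, and it requires $O(h^{-d})$ operations.

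THEOREM 6.1. *For each $d\geqslant2$ there are positive constants $\alpha_d$, $\beta_d$, and $C_d$ with the following properties. Let $R$ be any nonempty finite subset of $\mathbb Z^d$, let $A$ be given by (1.2) and (1.3), and let $0<\varepsilon\leqslant\frac12$. Let $B$ be given by (2.3), with either (4.2) or (5.2). Then the eigenvalues of $BA$ lie in $[\alpha_d,\beta_d\Lambda]$. With these bounds, the method (1.4) reduces any initial error by the factor $\varepsilon$, in the norm $(u,Au)^{1/2}$, in at most*

$$C_d\,\Lambda^{1/2}\log\varepsilon^{-1} \tag{6.1}$$

*steps. Moreover:*

(a) *If $R$ lies in a cube of side $h^{-1}\geqslant2$ and (4.2) is used, the whole computation requires at most $C_d\Lambda^{1/2}\log h^{-1}\log\varepsilon^{-1}$ sweeps, together with other work of no higher order.*

(b) *If (5.2) is used separately on each connected component of $R$, the whole computation requires at most $C_d\Lambda^{1/2}N\log\varepsilon^{-1}$ arithmetic operations.*

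*Both counts include the computation of the weights.*

*Proof.* The eigenvalue bounds follow from Lemma 2.1 and Theorems 4.2 and 5.1. Then (1.5) gives (6.1).

For (a), the recurrence (4.1) takes $2d(J+1)$ sweeps, as does each application of $\Psi\Psi^T$. Also $J=O(\log h^{-1})$.

For (b), we may suppose that $R$ is connected, so that $M\leqslant4N$. Call $y\in\Omega_j$ *active* if its periodic distance from $R$, in the maximum norm, is less than $\ell_j$. Some lattice walk of fewer than $2N$ steps visits every point of $R$. Cutting this walk into pieces of length $\ell_j$, we see that $\Omega_j$ has at most $C(1+N/\ell_j)$ active points. The total over all $j$ is at most $CN$.

If $P_j(x,y)\ne0$, then $x$ and $y$ are at distance at most $3\ell_j$. Hence $y$ is active whenever $x$ is. By induction, $\rho_j$ has a common value $\rho_j^*$ at all inactive points, given by

$$\rho_0^*=1,\qquad\rho_{j+1}^*=\frac{4^d\rho_j^*}{1+\ell_j^{2-d}\rho_j^*}.$$

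Thus (5.1) can be evaluated at all active points in $CN$ operations.

When (5.3) is applied to a function vanishing outside $R$, the vectors produced by the successive matrices $P_j^Tm_j$ vanish at inactive points. The subsequent interpolations are needed only at active points, and they use only values at active points. Each row and column of $P_j$ has at most $7^d$ nonzero elements. Therefore one step of (1.4) takes at most $CN$ operations, and (b) follows. ∎

For the five-point problem of [1], the reciprocal rate $O(h^{-1/2})$ is thus replaced on every region by $O(\log h^{-1})$ for the first method, counted in sweeps of the enclosing square. For the second method it is $O(1)$, counted in multiples of $N$ operations.

The counts refer to exact arithmetic. The constants can be computed from the proofs, and for the second method one may take $\beta_d=12d(4d+1)$, but we have not tried to make them realistic. They need not be known if conjugate gradients with the same $B$ are used in place of (1.4), since the error of that method in the norm $(u,Au)^{1/2}$ is never larger.
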